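# A Sharp Capacity Threshold for Quasi-Polynomial Approximation of the Temporal Bin Packing Problem with Fire-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the temporal bin packing problem with fire-ups (TBPP-FU), $n$ jobs with fixed activity intervals are assigned to servers of capacity $C$. Both the servers in use and their switch-on processes are charged. We determine how much additional capacity makes this problem approximable in quasi-polynomial time. For every fixed $\varepsilon>0$, we give a randomized algorithm of expected quasi-polynomial running time that uses capacity $(2+\varepsilon)C$ and never exceeds the optimal value for capacity $C$. If $C$ is fixed, capacity $2C$ suffices. In contrast, for every fixed $\alpha<2$ and $\theta>0$, it is NP-hard to come within a factor $n^{1-\theta}$ of that value with capacity $\alpha C$. Thus the threshold is exactly two, unless NP has zero-error randomized quasi-polynomial algorithms. The algorithm rests on a temporal decomposition at the instants with few active jobs. This decomposition also gives a lower bound that dominates a known LP bound and is always attainable with doubled capacity.

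*Keywords:* Cutting and Packing, Temporal Bin Packing Problem, Fire-Ups, Resource Augmentation, Decomposition

## 1. Introduction

The energy consumed by a data center depends on how many servers it operates and on how often they are started. The first aspect is captured by the *temporal bin packing problem (TBPP)*, in which jobs occupy capacity during given time intervals and are to be placed on a minimum number of servers [8]. Aydin, Muter, and Birbil [2] added the second aspect. In their *temporal bin packing problem with fire-ups (TBPP-FU)*, a server is switched off whenever it is empty, and every restart is charged. A good schedule must therefore concentrate the jobs when the load is high, but spread them when only few are left.

Most work on the TBPP-FU concerns exact models and their relaxations, see [2, 13, 15]. Our starting point is the article [13] by Martinovic and Strasdat. They solve the LP relaxation of a strengthened assignment model by describing the number of active servers over time as a trajectory in a corridor. They also show that an instance cannot, in general, be solved by cutting it at idle instants. In [14], the same authors prove that a range of heuristics can be arbitrarily bad, which raises the question whether any efficient method has a bounded ratio.

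More is known for neighboring problems. The TBPP has constant-factor approximations [12]. Minimizing the peak load on a fixed number of servers admits an approximation scheme [3], and so does minimizing the busy time of unit jobs for fixed capacity [7]. In all these problems, deleting a job cannot make a schedule worse. This fails for fire-ups, because a single job may keep a server running. We are not aware of a published constant-factor guarantee for the TBPP-FU, even on enlarged servers.

In this article, we allow an algorithm to use capacity $\alpha C$ and compare its objective value with the optimal value OPT for capacity $C$. The main results are the following:

- With doubled capacity, a temporal decomposition becomes valid. It yields a lower bound $\beta(E)$ on the number of fire-ups that dominates the one in [13]. Capacity $2C$ always permits $\beta(E)$ fire-ups with no more servers than an optimal TBPP solution. (→ Sect. 3)
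- Where many servers are needed, a flow relaxation of quasi-polynomial size can be rounded to capacity $(2+\varepsilon)C$ at a cost below its own value. (→ Sect. 4)
- For every fixed $\alpha>2$, a schedule of value at most OPT can be found in expected quasi-polynomial time, for arbitrary item sizes and objective weights. This includes $\alpha=2$ if $C$ is at most polylogarithmic in $n$. (→ Sect. 5)
- For every fixed $\alpha<2$ and $\theta>0$, reaching the value $n^{1-\theta}\cdot\mathrm{OPT}$ is NP-hard, already for a fixed capacity and two item sizes. The case $\alpha=1$ answers the above question negatively, unless P = NP. (→ Sect. 5)

Our tools include balanced interval colorings [1], step-function approximations of loads as in [5], the grouping of similar intervals as in [6], and the round-and-approximate principle of [4]. The additional difficulty here is that the number of active servers must be controlled from below as well as from above, at every instant.

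## 2. Preliminaries and Basic Constructions

An instance $E=(n,C,\boldsymbol c,\boldsymbol s,\boldsymbol e,\gamma)$ has jobs $i=1,\dots,n$ with integer sizes $1\le c_i\le C$ and intervals $[s_i,e_i)$. The endpoints divide the horizon into *slots* $1,\dots,m$ with $m<2n$. We add the empty slots $0$ and $m+1$ and regard every job as an interval of slots. Let $I_t$ be the set of jobs active in slot $t$, and let $N(t):=|I_t|$.

A *run* of a set of slots is a maximal interval contained in it. For an interval $W$, the instance $E[W]$ consists of the jobs meeting $W$, truncated to $W$.

**Definition 1.** *A* block *is a set $B$ of jobs. It is* active *at $t$ if $B\cap I_t\ne\emptyset$, and $D$-*feasible *if $\sum_{i\in B\cap I_t}c_i\le D$ for all $t$. A family of disjoint blocks is $D$-feasible if all its blocks are. Its* profile *$K(t)$ is the number of blocks active at $t$.*

A *schedule* is a partition of the jobs whose blocks are used as servers. A server has a *fire-up* at $t$ if it is active at $t$ but not at $t-1$. The *value* of a schedule is the number of servers plus $\gamma>0$ times the number of fire-ups. The minimum value of a $C$-feasible schedule is denoted by OPT.

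For a function $p\ge0$ on an interval of slots, extended by zero, we put
$$V(p):=\sum_t\max\{p(t)-p(t-1),0\}.$$
This is half the total variation of $p$. The functional $V$ is subadditive and positively homogeneous, and $V(p)\ge\max p$. Moreover,
$$V(p)=\int_0^\infty\big(\text{number of runs of }\{p>\lambda\}\big)\,d\lambda.\tag{1}$$

A *rounding* of $p$ is an integer function $p'$ with $|p'-p|<1$ and $V(p')\le V(p)$. One always exists, since the mean of $V(\lfloor p+\xi\rfloor)$ over $\xi\in[0,1)$ equals $V(p)$. Only $O(n)$ values of $\xi$ have to be tried.

Our first observation is that only the profile of a partition matters.

**Lemma 1.** *A schedule with profile $K$ has at least $\max K$ servers and at least $V(K)$ fire-ups. Conversely, a $D$-feasible partition with profile $K$ can be turned in polynomial time into a $D$-feasible schedule with the same profile, $\max K$ servers, and $V(K)$ fire-ups.*

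*Proof.* The first claim is immediate. For the second, split every block into its *pieces*, that is, the job sets belonging to the runs of its active slots. Assign the pieces to $\max K$ servers in the order of their first slots. A piece starting at $t$ goes to a server that is free at $t$, preferably one whose last piece ended at $t-1$. If $a$ pieces start at $t$ and $d$ pieces end at $t-1$, this causes $\max\{a-d,0\}$ fire-ups. Since $a-d=K(t)-K(t-1)$, the claim follows. □

Partitions can be joined at any slot where all jobs are alone.

**Lemma 2.** *Consider partitions of $E[a,b]$ and $E[b,c]$ whose profiles both equal $N(b)$ at $b$. Then they are the restrictions of one partition of $E[a,c]$.*

*Proof.* The common jobs are those of $I_b$, and no block contains two of them. For each $i\in I_b$, unite the two blocks containing $i$. □

We call this operation *gluing*. We combine it with the following result of [1]. For every $\ell\ge1$, a family of intervals can be colored with $\ell$ colors in polynomial time so that, at every point, the numbers of intervals of any two colors differ by at most one.

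**Lemma 3.** *Consider a family of subintervals of $W$, of which $\nu(t)$ contain $t$. Let $p$ be an integer function on $W$ with $\min\{1,\nu\}\le p\le\nu$. In polynomial time, the family can be partitioned into classes whose profile $q$ satisfies*
$$p\le q\le\nu,\qquad \max q=\max p,\qquad V(q)\le V(p),\tag{2}$$
*such that every class active at $t$ has at most $\lceil\nu(t)/q(t)\rceil$ members containing $t$.*

*Proof.* Start with $q:=p$. While there are adjacent slots $t,t'\in W$ with $q(t)<\nu(t)$ and $q(t)<q(t')$, increase $q(t)$ by one. Such a step preserves the maximum. It lowers one term of the total variation by one and raises another by at most one. Hence (2) is maintained.

At termination, $q$ has a constant value $\ell\ge1$ on any given run of $\{q<\nu\}$, and $\nu=q\le\ell$ holds in the neighboring slots. Apply the balanced $\ell$-coloring to the run together with its neighbors in $W$. Inside the run, every color occurs between $1$ and $\lceil\nu/\ell\rceil$ times. In the neighboring slots, every color occurs at most once. Use singleton classes on the runs of $\{q=\nu\}$, and glue. □

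The first consequence shows what doubled capacity provides: it suffices to hit a desired profile up to a factor of two.

**Lemma 4.** *Let a $D$-feasible partition have profile $K$, and let $p$ be an integer function with $p\le K\le2p$. In polynomial time, we can find a $2D$-feasible partition whose profile $q$ satisfies (2) with $\nu=K$.*

*Proof.* Apply Lemma 3 to the pieces of the blocks, viewed as intervals. No class has more than two pieces active at once. □

The second consequence provides blocks that keep servers running. For given $D\ge C$, a job is *large* if $c_i>D/2$, and *small* otherwise. A *spine* of a block is an inclusion-minimal subset with the same active slots. Among three intervals with a common point, one is covered by the other two. A spine therefore has at most two jobs in any slot.

**Lemma 5.** *Let $R$ be a set of jobs, let $\nu(t):=|R\cap I_t|$, and let $p$ be an integer function with $\min\{1,\nu\}\le p\le\nu$. In polynomial time, we can find an integer function $q$ satisfying (2) and a $D$-feasible family $\mathcal G$ of disjoint blocks of small jobs of $R$, whose profile $G$ satisfies*
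$$G(t)\le q(t)\le G(t)+|\{i\in R\cap I_t: i\text{ is large}\}|.$$

*Proof.* Apply Lemma 3 to $R$, take a spine of every class, and delete its large jobs. Each resulting block has at most two jobs per slot, both small, so it is $D$-feasible. Each of the $q(t)$ spines active at $t$ either remains active or contained a large job of $I_t$. □

## 3. A Valid Temporal Decomposition

With doubled capacity, any TBPP solution can be rearranged so that no server is empty while another one carries two jobs.

**Theorem 6.** *Given a $D$-feasible partition of $E[W]$ into at most $\ell$ blocks, where $\ell\geq1$, we can find in polynomial time a $2D$-feasible partition with profile $\min\{\ell,N\}$.*

*Proof.* Apply Lemma 5 to all jobs with $p=\min\{\ell,N\}$. Here (2) forces $q=p$. Remove the jobs of $\mathcal G$ from their old blocks and add the blocks of $\mathcal G$.

Large jobs that share a slot lie in different old blocks. Hence the new profile satisfies $K\ge p$. We also have $K\le\min\{N,2\ell\}\le2p$. Now apply Lemma 4, where (2) again forces the profile $p$. □

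This suggests cutting the horizon wherever there are at most as many jobs as servers.

**Definition 2.** *For an integer $\ell\ge0$, an $\ell$-*segment *is a run $X$ of $\{N>\ell\}$. Its closure $\bar X$ also contains the two neighboring slots. The segment is* overloaded *if $E[\bar X]$ has no $C$-feasible partition into at most $\ell$ blocks. We denote by $\beta(E)$ the number of pairs $(\ell,X)$ for which $X$ is an overloaded $\ell$-segment, and by $z^\star$ the optimal value of the TBPP.*

**Lemma 7.** *Let $X$ be an $\ell$-segment and $\ell'\ge\ell$. If $E[\bar X]$ has no $C$-feasible partition into at most $\ell'$ blocks, then the profile of every $C$-feasible schedule exceeds $\ell'$ somewhere in $X$.*

*Proof.* Otherwise, the profile is at most $\ell'$ on all of $\bar X$, because $N\le\ell$ at both ends. Lemma 1, applied to $E[\bar X]$, then gives such a partition. □

**Theorem 8.** *Every $C$-feasible schedule has at least $z^\star$ servers and at least $\beta(E)$ fire-ups. There is a $2C$-feasible schedule with at most $z^\star$ servers and at most $\beta(E)$ fire-ups.*

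*Proof.* Let $K$ be the profile of a $C$-feasible schedule. Since $K\le N$, Lemma 7 shows that every overloaded $\ell$-segment contains a run of $\{K>\ell\}$. By (1), we get $V(K)\ge\beta(E)$.

For the second claim, we use a procedure Solve$(\ell,X)$ for $\ell$-segments $X$. It returns a partition of $E[\bar X]$ whose profile equals $N$ at both ends.

1. Look for a $C$-feasible partition of $E[\bar X]$ into at most $\ell$ blocks. If there is one, apply Theorem 6 and return the result.
2. Otherwise, call Solve$(\ell+1,Y)$ for all $(\ell+1)$-segments $Y\subseteq X$. Use singleton blocks on the runs of $\{t\in\bar X:N(t)\le\ell+1\}$, and glue.

Call this procedure for all $0$-segments, glue the results, and let $Q$ be the final profile.

A slot $t$ lies in exactly one $\ell$-segment $X_\ell$ for each $\ell<N(t)$. Step 2 is executed for an initial part $X_0,\dots,X_{j-1}$ of this sequence. Either $j=N(t)$, or Step 1 succeeds for $X_j$. In both cases $Q(t)=j$. Consequently,
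$$\{Q>\ell\}\text{ is the union of the }\ell\text{-segments for which Step 2 is executed.}\tag{3}$$
These segments are overloaded, so $V(Q)\le\beta(E)$ and $\max Q\le z^\star$. Lemma 1 completes the proof. □

**Remark 9.** The profile $Q$ satisfies $\frac1C\sum_{i\in I_t}c_i\le Q(t)\le N(t)$. It is therefore an admissible trajectory in the aggregate relaxation of model M1 in [13]. Thus $\beta(E)$ is at least the fire-up term of the LP solution in [13, Theorem 10].

**Example 1.** Consider the instance from the proof of [13, Theorem 3], where $C=3$. Its five slots contain $6,3,6,0,6$ jobs, of total sizes $12,3,9,0,12$. The LP trajectory is $4,3,3,0,4$ and counts 8 fire-ups. The overloaded segments are $\{1,2,3\}$ for $\ell=0,1,2$, the segment $\{1\}$ for $\ell=3$, and $\{5\}$ for $\ell=0,\dots,5$. Hence $\beta(E)=10$, while an optimal schedule has 12 fire-ups.

**Remark 10.** For a fixed number of servers, the minimum peak load has a polynomial-time approximation scheme [3]. Using it in Step 1 and accepting loads up to $(1+\varepsilon/2)C$, we obtain the guarantees of Theorem 8 with capacity $(2+\varepsilon)C$. This takes polynomial time if $\varepsilon$ and $z^\star$ are fixed.

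## 4. Rounding a Flow Relaxation

Step 1 is NP-hard, and we will be able to carry it out approximately only for polylogarithmic $\ell$. Segments that need more servers are handled by LP rounding.

From now on, let $n\ge2$, $0<\varepsilon\le1$, and
$$D:=(1+\varepsilon/2)C.$$
Running times are stated up to factors polynomial in the input length.

Arrange the slots under consideration in a balanced binary search tree with $H=O(\log n)$ levels. Every node counts as its own ancestor. The *center* of a job is the highest node in its interval, and $J_v$ is the set of jobs with center $v$. These jobs contain $v$ and lie within the subtree of $v$. In particular, the jobs of $I_t$ have their centers among the at most $H$ ancestors of $t$.

The following network uses the step-function idea of [5].

**Lemma 11.** *For any interval $W$, a layered acyclic network can be built in time $\exp(O(\varepsilon^{-1}\log^3(n/\varepsilon)))$ with these properties:*

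*(i) Each job of $E[W]$ has its own layer of arcs, labeled "take" or "skip". Thus every source–sink path represents a block.*

*(ii) All represented blocks are $D$-feasible, and all $C$-feasible blocks are represented.*

*(iii) Each slot $t$ has a layer with some marked arcs. A path uses one of them if and only if its block is active at $t$.*

*Proof.* Round all sizes up to multiples of $\sigma:=\varepsilon C/(4n)$, and put $\eta:=\varepsilon C/(4H)$. The *shape* of a set $A\subseteq J_v$ is its load function with respect to the rounded sizes, rounded up in every slot to a multiple of $\eta$.

For a block $B$, the shapes of the sets $B\cap J_v$ add up to an upper bound on the load of $B$. This sum is positive exactly where $B$ is active. If $B$ is $C$-feasible, the sum is at most $C+n\sigma+H\eta=D$.

A *candidate* for $v$ is a function with values in $\eta\mathbb Z\cap[0,D]$ that vanishes outside the subtree of $v$, is non-decreasing up to $v$, and is non-increasing from $v$ on. It has $O(H/\varepsilon)$ intervals of constancy, so there are $n^{O(H/\varepsilon)}$ candidates. Its *checkpoints* are $v$ and the endpoints of these intervals. By monotonicity, a shape that agrees with a candidate at the checkpoints agrees with it everywhere.

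The network visits the slots in preorder. Its nodes store the candidates chosen for the ancestors of the current slot $v$. For each $v$, it has the following layers:

- The first layer chooses a candidate $\varphi_v$ subject to $\sum_u\varphi_u(v)\le D$, where $u$ ranges over the ancestors of $v$. The arc is marked if this sum is positive.
- Then there is one layer for each job of $J_v$. The nodes additionally store the rounded load of the jobs taken from $J_v$ at each checkpoint. Loads above $D$ are excluded.
- The last layer can be passed only if these loads, rounded up to multiples of $\eta$, agree with $\varphi_v$. It discards all information that is no longer needed.

Properties (i)–(iii) follow. Each layer has at most $n^{O(H^2/\varepsilon)}(n/\varepsilon)^{O(H/\varepsilon)}$ nodes. □

By dynamic programming, we can search for $\ell$ paths such that every job is taken by exactly one of them. We call this the *$\ell$-test*. It either finds a $D$-feasible partition into at most $\ell$ blocks, or it *fails* and thereby proves that there is no $C$-feasible one. Its running time is $\exp(O(\ell\varepsilon^{-1}\log^3(n/\varepsilon)))$.

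Next, we need a way to pack the jobs that a random rounding misses. The analysis of First Fit in [11] assigns weights $w_i\in(0,1]$, depending only on $c_i/D$, with two properties:

- Every set of total size at most $D$ has weight at most $1.7$.
- First Fit packs every set $A$ into at most $w(A)+2$ bins of size $D$.

We fix $\delta:=10^{-4}$ and group similar intervals, following the idea of [6].

**Lemma 12.** *For every set $U$ of jobs, we can find in polynomial time a $D$-feasible partition of $U$ whose profile is at most $(1+\delta)\,w(U\cap I_t)+O(\log^3n)$ in every slot $t$.*

*Proof.* Fix $v$ and sort $U\cap J_v$ by non-decreasing first slot. The *left index* of a job is the least integer $a\ge0$ such that the prefix ending with this job has weight at most $(1+\delta)^a$. Define the *right index* likewise, sorting by non-increasing last slot. The index pairs divide the jobs into $O(\log^2n)$ groups. Pack each group by First Fit, ignoring time.

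For $t\le v$, the active jobs form a prefix of the first order, say of weight $\omega$. If it is nonempty, let $a$ be the left index of its last job. Every group with an active job has left index at most $a$. These groups have total weight at most $(1+\delta)^a\le(1+\delta)\omega+1$, so they occupy at most $(1+\delta)\omega+O(\log^2n)$ bins. The case $t>v$ is symmetric. Summing over the ancestors $v$ of $t$ proves the claim. □

The rounding works as follows. Suppose that a fractional solution has $y$ active blocks in some slot. Sampling it yields about $y$ active blocks and misses a fraction $1/\mathrm e$ of the jobs. The missed jobs need at most about $1.7y/\mathrm e$ further blocks. Removing duplicate jobs may empty about $y/\mathrm e$ of the sampled blocks, and Lemma 5 replaces them. The profile then lies roughly between $y$ and
$$(1+2.7/\mathrm e)\,y<1.994\,y.$$
This is just inside the range covered by Lemma 4.

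Let $\Lambda:=\lceil\kappa\log_2^3n\rceil$, where $\kappa\ge10^4$ is a sufficiently large absolute constant.

**Theorem 13.** *Let $X$ be a $\Lambda$-segment and $z\ge\Lambda$. There is a randomized algorithm of expected running time $\exp(O(\varepsilon^{-1}\log^3(n/\varepsilon)))$ that either correctly reports $z<z^\star$, or returns a $2D$-feasible partition of $E[\bar X]$ whose profile $Q$ equals $N$ at both ends and satisfies*
$$\max Q\le0.998z+3\Lambda,\qquad V(Q)\le0.998\,V(K^*|_X)+5\Lambda.$$
*Here $K^*$ is the profile of any $C$-feasible schedule with at most $z$ servers.*

*Proof.* We first work on $E[X]$ and treat the ends of $\bar X$ last.

**The relaxation.** Consider flows in the network of Lemma 11 in which the "take" arcs of every job carry one unit in total. Let $y(t)$ be the flow on the marked arcs of slot $t$. Minimize $V(y)$ subject to $y\le z$, which is a linear program.

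Every $C$-feasible schedule with at most $z$ servers gives a feasible flow. If the program is infeasible, we report $z<z^\star$. Otherwise, an optimal solution satisfies $V(y)\le V(K^*|_X)$.

A path decomposition gives numbers $\lambda_B\ge0$ for nonempty $D$-feasible blocks $B$ with
$$\sum_{B\ni i}\lambda_B=1\quad\text{for all jobs }i,\qquad\sum_{B\text{ active at }t}\lambda_B=y(t).$$
It follows that $\sum_B\lambda_B\le n$, $y\le N$, and $w(I_t)\le1.7y(t)$. Put $u:=\max\{y,\Lambda\}$ on $X$. Then $u\le\min\{N,z\}$, and (1) gives $V(u)\le V(y)+\Lambda$.

**Sampling.** For every block $B$, fix a *core* consisting of a spine and all large jobs of $B$. A core has at most three jobs in any slot. For every slot $t$ in which $B$ is active, fix a core job in $I_t$, called the *representative* of $B$ at $t$.

Draw $n$ blocks independently. In each draw, choose $B$ with probability $\lambda_B/n$ and the empty block with the remaining probability. We define:

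- $U$, the set of jobs contained in no drawn block;
- $R$, the set of jobs contained in no drawn core;
- $M_t$, the number of draws active at $t$;
- $A_t$, the number of these draws whose representative at $t$ lies in no earlier core.

A given job lies in a given draw with probability $1/n$. Put $\rho:=(1-1/n)^n$. Since $n>\Lambda\ge10^4$, we have $0.3678\le\rho\le1/\mathrm e$. Omitting the argument $t$, we obtain
$$\mathbb E M_t=y,\qquad\mathbb E\,w(U\cap I_t)\le1.7\rho y,\qquad\mathbb E|R\cap I_t|\ge\rho N,$$
$$\mathbb E A_t\ge\sum_{j=1}^n\frac yn\Big(1-\frac1n\Big)^{j-1}=(1-\rho)y.$$

**Concentration.** Let $F$ be one of these four random variables. It depends only on the subsequence of draws active at $t$. Inserting or deleting one member of this subsequence changes $F$ by at most 3. For $A_t$, this holds because the counted draws have distinct representatives, and a core contains at most three of them.

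Given $M_t=M$, the members are independent, with a common distribution that does not depend on $M$. Hence $g(M):=\mathbb E[F\mid M_t=M]$ is 3-Lipschitz. Replacing one member changes $F$ by at most 6, so the bounded differences inequality [16] gives
$$\Pr\big(|F-g(M)|>x\mid M_t=M\big)\le2\exp\big(-x^2/(18M)\big)\qquad(M\geq1).$$
Since $M_t$ is binomial with mean $y$, the Lipschitz property yields
$$|g(M_t)-\mathbb EF|\le3|M_t-y|+3\sqrt y.$$
By the Chernoff bound, $|M_t-y|=O(\sqrt{u\log n})$ with probability at least $1-n^{-3}$. Altogether, $|F-\mathbb EF|=O(\sqrt{u\log n})$ with probability at least $1-2n^{-3}$. For large $\kappa$, this deviation is at most $\delta u$.

By a union bound, with probability at least $1/2$ all $t\in X$ satisfy
$$\begin{aligned}M_t&\le y+\delta u,&\qquad w(U\cap I_t)&\le0.6254y+\delta u,\\ A_t&\ge0.632y-\delta u,&|R\cap I_t|&\ge0.3677u.\end{aligned}\tag{4}$$
We repeat the sampling until (4) holds.

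**A $D$-feasible partition.** Let $\tau$ be a rounding of $0.367u$. By (4), we have $1\le\tau\le|R\cap I_t|$. Lemma 5, applied to $R$ and $\tau$, gives a family $\mathcal G$ and a function $q$ with
$$0.367u-1\le q\le0.367z+1,\qquad V(q)\le0.367\,(V(y)+\Lambda).\tag{5}$$
We form a partition as follows:

1. Every job outside $R$ goes to the first draw whose core contains it.
2. The blocks of $\mathcal G$ are included.
3. Every remaining job outside $U$ goes to the first draw containing it.
4. The remaining jobs, a subset of $U$, are packed by Lemma 12.

All blocks are $D$-feasible. Let $K$ be the profile.

Each draw counted by $A_t$ keeps its representative. A large job of $R$ lies in no drawn block and in no block of $\mathcal G$, so it is packed in the fourth step. There, the large jobs of $R\cap I_t$ occupy different blocks. Lemma 5 therefore gives $K\ge A_t+q$.

In the other direction,
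$$K\le M_t+q+(1+\delta)\,w(U\cap I_t)+O(\log^3n).$$
For large $\kappa$, the last term is at most $\delta u$. With (4), we conclude
$$0.632y+q-\delta u\le K\le1.6255y+q+4\delta u.\tag{6}$$

**The target profile.** Put $\tilde p:=0.64y+0.975q$. From (5), (6), $y\le u$, and $u\ge10^4$, we get
$$K-\tilde p\ge0.025q-0.008y-\delta u\ge0.001u-1\ge1,$$
$$2\tilde p-K\ge0.95q-0.3455y-4\delta u\ge0.002u-1\ge2.$$
So a rounding $p$ of $\tilde p$ satisfies $p\le K\le2p$. Since $0.64+0.975\cdot0.367<0.998$, we also have
$$\max p\le0.998z+2,\qquad V(p)\le0.998V(y)+\Lambda.$$

**The ends.** Write $\bar X=[a,b]$. Extend the partition to $E[\bar X]$ by making each job that does not meet $X$ a singleton. This preserves $D$-feasibility.

In every block with several jobs of $I_a$, keep one of them that ends last and turn the others into singletons. Each removed job lies within the interval of the job that is kept. Hence the profile increases by exactly $\mu_a(t)$, the number of removed jobs active at $t$. Then proceed symmetrically at $b$, obtaining $\mu_b$. Both functions are monotone and bounded by $\Lambda$.

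Let $K'$ be the new profile. It equals $N$ at $a$ and $b$. Define $p':=p+\mu_a+\mu_b$ on $X$, and $p':=N$ at $a$ and $b$. Then
$$p'\le K'\le2p',\qquad\max p'\le0.998z+3\Lambda,\qquad V(p')\le V(p)+4\Lambda.$$
Lemma 4 yields the required partition. □

## 5. The Capacity Threshold

We now combine the decomposition with the rounding. The factor $0.998$ in Theorem 13 pays for all additive errors.

**Theorem 14.** *There is a randomized algorithm with the following property. Given an instance $E$, a number $0<\varepsilon\le1$, and an integer $z\ge z^\star$, it always returns a $(2+\varepsilon)C$-feasible schedule that has*

- *at most $z$ servers, and*
- *no more fire-ups than any $C$-feasible schedule with at most $z$ servers.*

*Its expected running time is $\exp(O(\varepsilon^{-1}\log^6(n/\varepsilon)))$. Within the same bound, one can find a $(2+\varepsilon)C$-feasible schedule of value at most* OPT.

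*Proof.* Put $\Lambda':=4000\Lambda$. We run the procedure from Theorem 8 with the $\ell$-test in Step 1, and we insert the following step before it:

0. If $\ell=\Lambda$, perform the $\Lambda'$-test on $E[\bar X]$. If it fails, call $X$ *heavy* and return the partition from Theorem 13.

By Lemma 7, a heavy segment implies $z\ge z^\star>\Lambda'$, so Theorem 13 is applicable. If the $\Lambda'$-test succeeds, we store its partition. Whenever the recursion reaches level $\Lambda'$ inside $X$, Step 1 uses the restriction of this partition.

Thus no level exceeds $\Lambda'=O(\log^3n)$. The total number of segments is $V(N)\le n$, which gives the running time. The resulting partition is feasible for $2D=(2+\varepsilon)C$. Let $Q$ be its profile, and let $K^*$ be the profile of a $C$-feasible schedule with at most $z$ servers.

Let $Q^\circ$ and $K^\circ$ arise from $Q$ and $K^*$ by setting all values on heavy segments to $\Lambda$. The argument for (3) shows that (3) holds for $Q^\circ$.

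Consider an $\ell$-segment for which Step 2 is executed. It is overloaded, so it contains a slot $t$ with $K^*(t)>\ell$. If $t$ lies in a heavy segment, then $\ell<\Lambda$, because the recursion stops there. In either case $K^\circ(t)>\ell$. Since $K^\circ\le N$, equation (1) gives
$$V(Q^\circ)\le V(K^\circ).\tag{7}$$
The same slots $t$ show that $\max Q^\circ\le\max K^*\le z$. On a heavy segment, we have $Q\le0.998z+3\Lambda\le z$. Hence $\max Q\le z$.

For a heavy segment $X$, put $V_X:=V(K^*|_X)$. Lemma 7 gives $V_X>\Lambda'$. Now sum the increases between consecutive slots of $\bar X$, using $K^*\le\Lambda$ at both ends:

- For $Q$, the sum is at most $0.998V_X+5\Lambda$.
- For $K^*$, it is at least $V_X-\Lambda$.
- For $K^\circ$, it is at most $\Lambda$.

Different heavy segments involve different pairs of consecutive slots. On all other pairs, $Q$ agrees with $Q^\circ$ and $K^*$ agrees with $K^\circ$. Together with (7), this yields
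$$V(Q)\le V(K^*)+\sum_{X\text{ heavy}}(7\Lambda-0.002V_X)\le V(K^*).$$
Lemma 1 proves the first claim.

For the second, run the algorithm for $z=1,\dots,n$ and take the best schedule. An execution is abandoned if it detects $z<z^\star$, either through a heavy segment with $z\le\Lambda'$ or through Theorem 13. □

**Remark 15.** Loads are integers, so the choice $\varepsilon=1/(C+1)$ gives a $2C$-feasible schedule. The expected running time remains quasi-polynomial if $C$ is at most polylogarithmic in $n$.

Below the factor two, two nearly full-size jobs cannot share a server. This is enough to rule out any useful guarantee.

**Theorem 16.** *Fix $1\le\alpha<2$, $0<\theta<1$, and an integer $C>2/(2-\alpha)$. It is NP-hard to find an $\alpha C$-feasible schedule of value at most $n^{1-\theta}\cdot\mathrm{OPT}$, even if $\gamma=1$ and all sizes belong to $\{1,C-1\}$.*

*Proof.* Given arcs on a cycle of points and an integer $k$, it is NP-complete to decide whether the arcs can be colored with $k$ colors so that intersecting arcs differ [9, 10]. We may assume that no arc covers the whole cycle and that no point lies in more than $k$ arcs. After adding one-point arcs, every point lies in exactly $k$ arcs.

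Cut the cycle at a point, which becomes both the first and the last point of a path. The $i$-th arc through this point splits into an initial interval $a_i$ and a final interval $b_i$. The question is now whether the intervals have a proper $k$-coloring in which $a_i$ and $b_i$ receive color $i$ for all $i$. We call such a coloring *valid*.

**Construction.** Let $S_x$ be the set of the $k$ intervals containing the point $x$. A *probe* is a pair $(S,i)$ of a set of intervals and a color. List the following probes in order:

1. $(\{a_1,\dots,a_i\},i)$ for $i=1,\dots,k$;
2. $(S_x,1),\dots,(S_x,k)$ for each point $x$, from left to right;
3. $(\{b_1,\dots,b_i\},i)$ for $i=k,\dots,1$.

If there are $d$ probes, use the slots $1,\dots,2d+1$ and place the $j$-th probe in slot $2j$.

Every interval occurs in consecutive probes. It becomes a job of size 1 that lasts from its first to its last probe. For each color $i$, remove the slots of the probes with color $i$. Every remaining run becomes a job of size $C-1$, and these jobs form *track $i$*. Let $n_0$ be the number of jobs in this gadget.

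**From a coloring to a schedule.** Given a valid coloring, place track $i$ and the intervals of color $i$ on server $i$. All loads are at most $C$. In every probe $(S,i)$, the set $S$ contains an interval of color $i$. Hence all $k$ servers are active in all slots.

**From a schedule to a coloring.** Suppose that an $\alpha C$-feasible partition has constant profile $k$. By Lemma 1, we may assume that it has $k$ servers, all permanently active. Since $2(C-1)>\alpha C$, no server carries two track jobs at once. Number the servers according to the tracks in slot 1.

When track $i$ is interrupted in slot $2j$, the current jobs of the other tracks cover the slots $2j-1$, $2j$, and $2j+1$. The next job of track $i$ must therefore return to server $i$. By induction, every track stays on its server.

Thus, in each probe $(S,i)$, server $i$ carries a job of $S$. The second group of probes shows that the assignment is a proper coloring. The first and third groups show, by induction on $i$, that $a_i$ and $b_i$ lie on server $i$. The coloring is valid.

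**Amplification.** Concatenate $r:=(2kn_0)^{\lceil1/\theta\rceil}+1$ copies of the gadget without gaps, so that $n=rn_0$. If a valid coloring exists, then $\mathrm{OPT}\le2k$.

Otherwise, the profile of an $\alpha C$-feasible schedule is non-constant on every copy. It equals $k$ in the first and last slot of the copy, so it increases somewhere in between. The schedule then has at least $r$ fire-ups. Since $2kn^{1-\theta}<r$, a schedule of the stated quality distinguishes the two cases. □

The reduction is polynomial. Hence it also excludes algorithms of the kind in Theorem 14 for $\alpha<2$, unless every problem in NP has a zero-error algorithm of expected quasi-polynomial running time.

**Remark 17.** The factor two in Theorem 8 is optimal without any complexity assumption. Apply the construction with $k=2$ to the five edges of a 5-cycle, using any number $r$ of copies. The two tracks and any proper 2-coloring of the intervals show that $z^\star=2$. Since $N\ge2$ throughout the horizon, we also have $\beta(E)=2$. However, no valid coloring exists, so every $\alpha C$-feasible schedule has at least $r=\Omega(n)$ fire-ups.

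## 6. Conclusions

We have shown that the approximability of the TBPP-FU changes abruptly at the capacity factor two. Below it, even the ratio $n^{1-\theta}$ is NP-hard to achieve. Above it, a randomized quasi-polynomial algorithm matches every combination of servers and fire-ups that is feasible for the original capacity. With doubled capacity, the horizon can be cut wherever every job has a server of its own, and the number of fire-ups is then bounded by counting ordinary TBPP subproblems that are infeasible.

The algorithm is of theoretical nature, and its constants are large. Two questions remain open. The first is whether Theorem 14 holds with polynomial running time for every fixed $\varepsilon$; Remark 10 gives this only when $z^\star$ is bounded. The second is whether capacity exactly $2C$ can be reached in quasi-polynomial time for arbitrary $C$. By Theorem 8, the required schedules always exist.

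## References

[1] Antoniadis, A., Hüffner, F., Lenzner, P., Moldenhauer, C., Souza, A.: Balanced Interval Coloring. Proceedings of STACS, 531–542 (2011)

[2] Aydin, N., Muter, I., Birbil, S.I.: Multi-objective temporal bin packing problem: An application in cloud computing. Computers & Operations Research 121, Article 104959 (2020)

[3] Azar, Y., Regev, O., Sgall, J., Woeginger, G.J.: Off-line temporary tasks assignment. Theoretical Computer Science 287(2), 419–428 (2002)

[4] Bansal, N., Caprara, A., Sviridenko, M.: A New Approximation Method for Set Covering Problems, with Applications to Multidimensional Bin Packing. SIAM Journal on Computing 39(4), 1256–1278 (2009)

[5] Bansal, N., Chakrabarti, A., Epstein, A., Schieber, B.: A quasi-PTAS for unsplittable flow on line graphs. Proceedings of STOC, 721–729 (2006)

[6] Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in Dynamic Storage Allocation. SIAM Journal on Computing 33(3), 632–646 (2004)

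[7] Chen, C.-Y.: Minimizing Total Busy Time with Bounded Parallelism: A PTAS for Fixed Parallelism and a Fast 3/2-Approximation for Parallelism Two. arXiv:2611.32048 (2026)

[8] Dell'Amico, M., Furini, F., Iori, M.: A Branch-and-Price Algorithm for the Temporal Bin Packing Problem. Computers & Operations Research 114, Article 104825 (2020)

[9] Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)

[10] Garey, M.R., Johnson, D.S., Miller, G.L., Papadimitriou, C.H.: The Complexity of Coloring Circular Arcs and Chords. SIAM Journal on Algebraic and Discrete Methods 1(2), 216–227 (1980)

[11] Johnson, D.S., Demers, A., Ullman, J.D., Garey, M.R., Graham, R.L.: Worst-Case Performance Bounds for Simple One-Dimensional Packing Algorithms. SIAM Journal on Computing 3(4), 299–325 (1974)

[12] Kar, D., Khan, A., Wiese, A.: Approximation Algorithms for Round-UFP and Round-SAP. Proceedings of ESA (2022)

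[13] Martinovic, J., Strasdat, N.: Theoretical Insights and a New Class of Valid Inequalities for the Temporal Bin Packing Problem with Fire-Ups. Preprint MATH-NM-01-2022, Technische Universität Dresden (2022)

[14] Martinovic, J., Strasdat, N.: Worst-Case Analysis of Heuristic Approaches for the Temporal Bin Packing Problem with Fire-Ups. Preprint MATH-NM-03-2022, Technische Universität Dresden (2022)

[15] Martinovic, J., Strasdat, N., Valério de Carvalho, J., Furini, F.: A combinatorial flow-based formulation for temporal bin packing problems. European Journal of Operational Research 307(2), 554–574 (2023)

[16] McDiarmid, C.: On the method of bounded differences. Surveys in Combinatorics, London Mathematical Society Lecture Note Series 141, 148–188 (1989)
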